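# Weights for Next-token Prediction: A Tower Lower Bound for Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model fits a corpus if the infimum of its cross-entropy loss equals the entropy lower bound. Earlier work counts the parameters needed for this. We ask how large they must be. Consider the one-layer transformer with one head, a sigmoid activation, any embedding dimension $d$ and any width $m$. For every $H$, we construct a corpus of polynomially many five-token documents, over a vocabulary of size $O(md^3H)$, that the model fits. Coming within one nat of its entropy nevertheless requires a weight as large as a tower of $H$ twos. We also show that a computable upper bound on the weights exists if and only if the real exponential field is decidable. The cause is self-attention. With an algebraic sigmoid the tower persists, but replacing self-attention by token-averaging brings the weights down to doubly exponential size.

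## 1 Introduction

When a transformer can represent a data set, can the weights that do so be written down? For older models the answer is well understood. A threshold gate on $n$ bits may need integer weights of size $2^{\Theta(n\log n)}$, and never needs more [2]. If the points being separated are free to move too, as token embeddings are, the worst case becomes doubly exponential [3]. It goes no higher as long as the model is described by polynomials.

Madden, Fox and Thrampoulidis [1] studied when a one-layer transformer can reach the entropy lower bound of a corpus. They showed that order $n\zeta$ parameters are necessary and sufficient to do so on every corpus with $n$ unique contexts and $\zeta$ tokens. Their construction has one head and scalar embeddings, and uses self-attention only as an injective map. They can therefore replace self-attention by a linear operation, token-averaging, with no loss in their bound.

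They also make two observations. A model fits some corpora far beyond its capacity, and finite precision suffices once the parameters are confined to a compact set. This raises our question: *if the model fits a corpus, how large must that compact set be?*

We show that no fixed number of exponentials bounds it. A query that tells apart two tokens at distance $\delta$ has size about $1/\delta$. Such a query gives some other token an attention weight of about $e^{-1/\delta}$. The corpus can then force two further tokens to be closer than this weight, and the step repeats. The difficulty is that all weights are trainable, so the documents alone must force this behavior.

### 1.1 Results

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(H+1)=2^{\mathrm{tow}(H)}$. Our main result, Theorem 9, concerns every one-layer single-head transformer with a sigmoid activation, such as the logistic function, tanh or arctan. If $\zeta\ge Cmd^3H$, then the model fits a corpus of $O(\zeta^9)$ documents of length five on which an excess loss of at most one nat requires a weight of size $\mathrm{tow}(H)$. The loss is summed over the corpus, so one nat is an inverse polynomial accuracy per token. For fixed dimensions, the height of the tower is linear in the number of parameters.

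Let $B(s)$ be the size of the weights needed in the worst case over all fitted instances of size at most $s$ (Definition 3). Theorem 12 shows that bounding $B$ by any computable function is equivalent to a positive solution of Tarski's exponential function problem. In particular, Schanuel's conjecture implies such a bound. Theorem 13 treats token-averaging. Table 1 compares the two models with the same activation, which satisfies the hypotheses of [1].

**Table 1.** Bounds on $B(s)$ for the activation $x/\sqrt{1+x^2}$.

| Model | Bound | Reference |
|---|---|---|
| Self-attention | at least $\mathrm{tow}(\Omega(s^{1/9}))$ | Theorem 9 |
| Self-attention | computably bounded iff $\mathbb R_{\exp}$ is decidable | Theorem 12 |
| Token-averaging | at most $2^{2^{O(s^3)}}$ | Theorem 13 |

### 1.2 Related Work

#### 1.2.1 Memory capacity

Besides [1], Kajitsuka and Sato [4] and Dana et al. [5] bound the number of parameters a transformer needs for memorization, and [4] also bounds their bit length. These results choose a model large enough for every data set of a given size. We fix the model and consider every corpus that it fits. Zhao et al. [6] describe how weights diverge as the loss tends to the entropy. Our lower bound holds at a fixed excess loss.

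#### 1.2.2 Precision of transformers

Chakrabarti et al. [7] prove sharp thresholds on the precision with which one-layer transformers compute equality. The closest result on attention is due to Rajaraman et al. [8]. They show that a function computable by one attention layer is computable with dimension and precision bounded in terms of its discrete data, by describing correctness through polynomial inequalities. There the dimension may be chosen anew. In our setting it is prescribed, and no elementary bound holds.

#### 1.2.3 Complexity of training

Bertschinger et al. [9] prove that training fully connected ReLU networks is complete for the existential theory of the reals. Hankala et al. [10] prove the analogue for sigmoid networks and the real exponential field, and point out its connection with effective bounds on solutions. Their reduction can encode the equations $x_{j+1}=e^{x_j}$, so towers are implicit in it. However, their instances specify the graph of the network, may freeze weights, and obtain the exponential from the activation. We know of no earlier non-elementary lower bound for a standard architecture with all weights trainable.

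#### 1.2.4 Miscellaneous results

Our iteration is modeled on the repeated squaring of Goodman, Pollack and Sturmfels [3]. The cycles in Section 5.1 are cancellation conditions of the kind used in additive measurement [13]. Section 5.2 exploits the softmax bottleneck [14]. The Newton argument in Lemma 11 follows Macintyre and Wilkie [11].

### 1.3 Organization

Section 2 collects notation and cited results, and Section 3 defines the model. Section 4 builds the tower in an auxiliary system of inequalities, which Section 5 turns into a corpus. Section 6 studies upper bounds, Section 7 treats token-averaging, and Section 8 concludes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $e_i$ for a coordinate vector, $\mathbf 1$ for the vector of ones, $\delta_{il}$ for the Kronecker delta, and $\phi$ for the softmax function. Norms without a subscript are sup norms or the operator norms they induce. Logarithms are natural unless a base is shown.

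For $|x|\le1/2$ we use $|\log(1-x)+x|\le x^2$ and $|\log_2(1+x)|\le2|x|$. We also use Pinsker's inequality in the form $\|p-p'\|\le\sqrt{\mathrm{KL}(p\|p')/2}$.

Let $\mathbb R_{\exp}$ be the ordered real field with the exponential function. Tarski's problem asks whether its first-order theory is decidable. An *exponential polynomial* is an element of $\mathbb Z[x_1,\dots,x_n,e^{x_1},\dots,e^{x_n}]$ for some $n$. The following results are needed only in Sections 6 and 7.

**Lemma 1** ([11]; [12, Theorem 5.1]).

1. *The theory of $\mathbb R_{\exp}$ is decidable if the set of exponential polynomials with a real zero is recursively enumerable. Schanuel's conjecture implies that this is the case.*
2. *If an exponential polynomial in $n$ variables has a real zero, then it has a zero at which some $n$-tuple of exponential polynomials vanishes with nonsingular Jacobian.*

**Lemma 2** ([15], [16]). *If a polynomial in $\nu$ variables, with degree at most $\Delta\ge2$ and $\tau$-bit integer coefficients, has a real zero, then it has one of norm at most $2^{\tau\Delta^{O(\nu)}}$.*

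## 3 Transformer Model

We use the model of [1] with one head. Its parameter $\theta$ consists of:

- token embeddings $z_\gamma\in\mathbb R^d$ for $\gamma\in[\zeta]$, and position embeddings $u_t\in\mathbb R^d$;
- attention matrices $W_1,W_2\in\mathbb R^{d\times D}$, $W_3\in\mathbb R^{d\times d_0}$ and $W_0\in\mathbb R^{d_0\times d}$, where $1\le D\le d$;
- feedforward network (FNN) weights $W\in\mathbb R^{d\times m}$, $b\in\mathbb R^m$ and $V\in\mathbb R^{m\times\zeta}$;
- a vector of logits for the empty context.

For a nonempty sequence $\alpha$, put $x_t=z_{\alpha_t}+u_t$ and $s_t=\langle W_1^\top x_t,W_2^\top x_{|\alpha|}\rangle$. Then
$$\bar x(\alpha)=\sum_{t}\phi(s)_t\,x_t,\qquad h_\theta(\alpha)=\phi\Big(V^\top\psi\big(W^\top W_0^\top W_3^\top\bar x(\alpha)+b\big)\Big).$$
We call $\psi$ a *sigmoid* if it is nondecreasing, has a finite limit $\psi_+>0$ at $+\infty$, and has limit $0$ or $-\psi_+$ at $-\infty$.

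A *corpus* is a list of $N$ documents in $[\zeta]^T$. Let $c(\alpha)$ count the documents that begin with $\alpha$. The *contexts* are the $\alpha$ with $|\alpha|<T$ and $c(\alpha)>0$, and $\hat p(\gamma\mid\alpha)=c(\alpha,\gamma)/c(\alpha)$. The cross-entropy loss exceeds its entropy lower bound by
$$\mathcal E(\theta)=\sum_\alpha c(\alpha)\,\mathrm{KL}\big(\hat p(\cdot\mid\alpha)\,\|\,h_\theta(\alpha)\big).$$

**Definition 3.** The model *fits* the corpus if $\inf_\theta\mathcal E(\theta)=0$. For fixed $\psi$, the *weight bound* $B(s)$ is the least integer with the following property. Whenever $\zeta$, $N$, $T$ and all model dimensions are at most $s$ and the model fits the corpus, some $\theta$ has $\|\theta\|\le B(s)$ and $\mathcal E(\theta)\le1$.

There are finitely many instances for each $s$, so $B(s)$ is finite. In Sections 4 and 5 we fix the model dimensions and set $K=32d$.

## 4 Exponential Systems

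The ratio of two attention weights is the exponential of a linear function of the query. The following definition abstracts this, with a constant factor to account for the values.

**Definition 4.** An *exponential system* $S$ consists of a finite set $\Gamma$ of *letters*, a finite nonempty set $Q$ of *queries*, and finitely many inequalities
$$n_\star+\sum_{\gamma\in\Gamma}n_\gamma\,a_\gamma(q)>0.$$
Each inequality involves a single query and has integer coefficients, not all zero. The size $|S|$ is $|\Gamma|+|Q|$ plus the sum of the absolute values of all coefficients.

A *solution in dimension $D$* consists of points $y_q\in\mathbb R^D$ and affine functions $\ell_\gamma:\mathbb R^D\to\mathbb R$ such that the inequalities hold with $a_\gamma(q)=\exp\ell_\gamma(y_q)$. It is *linear* if every $\ell_\gamma$ is linear and every $y_q$ has positive first coordinate.

**Proposition 5.** *For every $H\ge1$ there is a system of size $O(d^3H)$ with a linear solution in dimension $D$, such that every solution in dimension $D$ satisfies*
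$$\max_{\gamma,q,q'}|\ell_\gamma(y_q)-\ell_\gamma(y_{q'})|\ge4d^3\,\mathrm{tow}(H)^4 .$$

*Proof.* Put $J=H+3$. The letters are $(j,i)$ with $0\le j\le J$ and $i\in[D]$. The queries are $(j,l)$ with $j\in[J]$ and $0\le l\le D$. At query $(j,l)$ impose, for all $i\in[D]$,
$$K-1<K\,2^{1+\delta_{il}}a_{j,i}<K+1,\tag{1}$$
$$a_{j-1,i}<1,\qquad\text{and}\qquad K^2a_{0,1}<1\ \text{ if }j=1,\tag{2}$$
$$0<1-a_{j+1,1}<a_{j-1,i}\quad\text{if }j<J.\tag{3}$$
The size is $O(JD^2K+DK^2)=O(d^3H)$.

For a linear solution, let $e_0=0$ and take
$$y_{j,l}=\lambda_j(\mathbf 1+e_l),\qquad \ell_{j,i}(y)=-\frac{\log2}{\lambda_j}\langle e_i,y\rangle .$$
Then (1) holds for all positive $\lambda_j$. Conditions (2) and (3) hold if $\lambda_0=1$ and each $\lambda_{j+1}$ is large enough in terms of its predecessors.

Now take any solution, and define the affine maps $\Phi_j=-[\ell_{j,i}]_{i\in[D]}/\log2$. By (1),
$$\|\Phi_j(y_{j,l})-\mathbf 1-e_l\|\le2/K.\tag{4}$$
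The points $y_{j,0},\dots,y_{j,D}$ are affinely independent. Indeed, suppose $\sum_l\mu_l=0$ and $\sum_l\mu_ly_{j,l}=0$. Then (4) gives
$$\max_{l\ge1}|\mu_l|\le\frac2K\|\mu\|_1\le\frac{4D}K\max_{l\ge1}|\mu_l|,$$
so $\mu=0$.

Put $\rho_j=\min_l\|\Phi_{j-1}(y_{j,l})\|$. By (2), these vectors have positive entries and $2^{\rho_1}>K^2$. We claim that
$$\rho_{j+1}\ge2^{\rho_j}/K\qquad\text{whenever }j<J\text{ and }2^{\rho_j}\ge K.\tag{5}$$
By (3), the first entry of $\Phi_{j+1}(y_{j,l})$ lies in $(0,2^{1-\rho_j}]$ for each $l$. Let $y$ be any of the points $y_{j+1,l'}$, and write $y=\sum_l\mu_ly_{j,l}$ with $\sum_l\mu_l=1$. By (4), the first entry of $\Phi_{j+1}(y)$ is at least $1/2$. Hence $\|\mu\|_1\ge2^{\rho_j}/4$. Since $\|\mu\|_1\le1+2D\max_{l\ge1}|\mu_l|$, another use of (4) gives
$$\|\Phi_j(y)\|\ge\frac{\|\mu\|_1-1}{2D}-1-\frac{2\|\mu\|_1}K\ge\frac{14\|\mu\|_1}K-\frac32\ge\frac{2^{\rho_j}}K .$$
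This proves (5).

We have $\rho_2\ge K$, and $2^{Kt}/K\ge K2^t$ for $t\ge1$. So $\rho_{j+2}\ge K\,\mathrm{tow}(j)$ by induction. With $t=\mathrm{tow}(H)$, the last step gives $\rho_J\ge2^{Kt}/K\ge K^3t^4$. Also $\|\Phi_{J-1}(y_{J-1,0})\|\le2$. Therefore some $\ell_{J-1,i}$ changes by at least $(K^3t^4-2)\log2\ge4d^3t^4$ between $y_{J-1,0}$ and $y_{J,0}$. ∎

## 5 Transformer Weight Lower Bound

We now convert an exponential system $S$ into a corpus. Each part of the model has a role:

1. the attention scores supply the affine functions $\ell_\gamma$;
2. the attention average supplies the linear combinations of their exponentials;
3. the rank of the output layer forces one FNN neuron to test the signs of these combinations.

Call $S$ *realizable* if it has a linear solution in dimension $D$, or if $d>D$ and it has any solution in dimension $D$. The second case is used only in Section 6.

### 5.1 Sign Patterns of Self-attention

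Comparing contexts will give us only *balanced* inequalities, meaning homogeneous ones whose coefficients sum to zero. These are unchanged when a constant is added to every term, so they cannot directly locate zero. We locate it with a rank argument.

Add letters $\star,\oplus,\ominus,o_0,\dots,o_{D+2}$ and queries $\tilde q_1,\dots,\tilde q_{D+2}$. We list balanced inequalities in symbols $A_q(\gamma)$.

First append to $S$, at one query of $Q$, the inequalities $1>0$ and $a_\gamma(q)>0$ for all $\gamma\in\Gamma$. For each inequality of the enlarged system, let $n=n_\star+\sum_\gamma n_\gamma$ and impose
$$n_\star A_q(\star)+\sum_{\gamma\in\Gamma}n_\gamma A_q(\gamma)>
\begin{cases}nA_q(\oplus),&n\ge0,\\ nA_q(\ominus),&n<0.\end{cases}\tag{6}$$
Next, for $i,j\in[D+2]$, put $\Delta_{ij}=A_{\tilde q_i}(o_0)-A_{\tilde q_i}(o_j)$ and $\Delta_i=\Delta_{i,D+2}$. Let $t_{ij}$ be $1$ if $j\ge i$ and $0$ otherwise. Impose
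$$-\Delta_i<K(\Delta_{ij}-t_{ij}\Delta_i)<\Delta_i,\tag{7}$$
$$A_{\tilde q_i}(\ominus)+K\Delta_i<A_{\tilde q_i}(o_0)<A_{\tilde q_i}(\oplus)-K\Delta_i.\tag{8}$$

By repeating terms, write each inequality in (6)–(8) as
$$\sum_{i=1}^L\big(A_q(\gamma_i)-A_q(\gamma_i')\big)>0.\tag{9}$$
For each one, introduce $2L$ new *auxiliary tokens* $r_1,\dots,r_L,r_1',\dots,r_L'$, and set $r_{L+1}=r_1$. For $i\in[L]$, put
$$(\gamma_i,r_i,r_i',q)\ \text{ in }P^+,\qquad(\gamma_i',r_{i+1},r_i',q)\ \text{ in }P^- .$$
Let $\Omega$ be the set of all letters, queries and auxiliary tokens. Then $P^\pm\subset\Omega^4$ and $|\Omega|=O(|S|+d^3)$.

**Lemma 6.** *Suppose that, for some $\theta$ and some affine $v:\mathbb R^d\to\mathbb R$, the value $v(\bar x(\alpha))$ is positive on $P^+$ and negative on $P^-$. Then $S$ has a solution in dimension $D$ with $|\ell_\gamma(y_q)-\ell_\gamma(y_{q'})|\le4d^3\|\theta\|^4$ for all $\gamma,q,q'$.*

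*Proof.* Define
$$y_q=W_2^\top(z_q+u_4),\qquad v_\gamma=v(z_\gamma+u_1),\qquad A_q(\gamma)=v_\gamma\exp\langle W_1^\top(z_\gamma+u_1),y_q\rangle .$$
Since $v$ is affine, $v(\bar x(\alpha))$ has the sign of $\sum_tv(x_t)e^{s_t}$. For one inequality (9), add these sums over its sequences in $P^+$ and subtract them over its sequences in $P^-$. The terms from positions 2, 3 and 4 cancel, leaving (9). So (6)–(8) hold, and in particular $\Delta_i>0$.

We claim that $|A_{\tilde q_i}(o_0)|<K\Delta_i$ for some $i$. Suppose not. Put $\varepsilon_i=\Delta_i/A_{\tilde q_i}(o_0)$ and $t'_{ij}=\Delta_{ij}/\Delta_i$. Then $0<|\varepsilon_i|\le1/K$, and $|t'_{ij}-t_{ij}|<1/K$ by (7). The numbers
$$M_{ij}=\log\frac{A_{\tilde q_i}(o_j)}{A_{\tilde q_i}(o_0)}=\log(1-\varepsilon_it'_{ij})$$
are therefore defined, and $|-M_{ij}/\varepsilon_i-t_{ij}|\le5/K$.

The inverse of $(t_{ij})$ is bidiagonal with norm $2$, and $5(D+2)/K<1/2$. Hence $M$ has rank $D+2$. But for each $j$, the entry $M_{ij}$ is an affine function of $y_{\tilde q_i}\in\mathbb R^D$, so $M$ has rank at most $D+1$. This contradiction proves the claim.

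The claim and (8) give $v_\ominus<0<v_\oplus$. Thus the right side of (6) is nonnegative at *every* query. The appended inequalities then show that $v_\star>0$ and $v_\gamma>0$ for $\gamma\in\Gamma$. Dividing (6) by $A_q(\star)$, we see that the points $y_q$ and the functions
$$\ell_\gamma(y)=\log(v_\gamma/v_\star)+\langle W_1^\top(z_\gamma-z_\star),y\rangle$$
solve $S$. Finally, $\ell_\gamma(y_q)-\ell_\gamma(y_{q'})$ is the inner product of $W_1^\top(z_\gamma-z_\star)$ and $W_2^\top(z_q-z_{q'})$. Each has $D\le d$ entries of size at most $2d\|\theta\|^2$. ∎

**Lemma 7.** *Let $S$ be realizable. Set all $u_t=0$, let $W_2$ consist of the first $D$ columns of the identity, and let $W_1=-W_2$. There is a linear functional $v^*$ with the following property. For every $\kappa\in\mathbb R$, the tokens of $\Omega$ can be embedded so that $v^*(\bar x(\alpha))-\kappa$ lies in $(0,1)$ on $P^+$ and in $(-1,0)$ on $P^-$.*

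*Proof.* Identify $\mathbb R^D$ with the first $D$ coordinates of $\mathbb R^d$. Write the given solution as $\ell_\gamma(y)=\log\nu_\gamma-\langle k_\gamma,y\rangle$, and put $\nu_\star=1$, $k_\star=0$ and $a_\star(q)=1$.

If the solution is linear, then every $\nu_\gamma=1$, and we take $v^*=\langle e_1,\cdot\rangle$. Otherwise $d>D$. We then take $v^*=\langle e_1+e_d,\cdot\rangle$, having first translated the solution so that every $y_q$ has positive first coordinate.

Let $\xi_0=0$, and let $\xi_j=\Lambda^{2j}$ and $\lambda_i=\Lambda^{1-2i}$ for $i,j\in[D+2]$. As $\Lambda\to\infty$, we have $1-e^{-\lambda_i\xi_j}\to t_{ij}$. Fix $\Lambda$ so that (7) holds with these numbers in place of $\Delta_{ij}$. For $\eta>0$ and $\tau=e^{-1/\eta^2}$, set
$$z_\gamma=(\kappa+1)e_1+\eta k_\gamma+(\nu_\gamma-1)e_d\quad(\gamma\in\Gamma\cup\{\star\}),\qquad z_q=y_q/\eta\quad(q\in Q),$$
$$z_\oplus=(\kappa+\tau)e_1,\quad z_\ominus=(\kappa-\tau)e_1,\quad z_{o_j}=(\kappa+1+\eta^3\xi_j)e_1,\quad z_{\tilde q_i}=\lambda_ie_1/\eta^3 .$$

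Fix a query $q$, of either kind, and let $\lambda=\langle e_1,z_q\rangle$. Multiply all unnormalized attention weights by $e^{\kappa\lambda}$. A token $\gamma$ then has weight $\exp(-\langle z_\gamma-\kappa e_1,z_q\rangle)$. Let $A_q(\gamma)$ be this weight times $v^*(z_\gamma)-\kappa$. We let $\eta\to0$, so that $\lambda\to\infty$.

If $q\in Q$, then $\lambda=\Theta(1/\eta)$. We get $A_q(\gamma)=e^{-\lambda}(a_\gamma(q)+o(1))$ for $\gamma\in\Gamma\cup\{\star\}$, while $A_q(\oplus)$ and $A_q(\ominus)$ are $o(e^{-\lambda})$. So (6) holds for small $\eta$.

If $q=\tilde q_i$, then $\lambda=\Theta(1/\eta^3)$. We get $A_q(o_j)=e^{-\lambda}(e^{-\lambda_i\xi_j}+o(1))$, which gives (7). Moreover, $A_q(\oplus)\sim\tau$, $A_q(\ominus)\sim-\tau$ and $e^{-\lambda}=o(\tau)$, which gives (8).

In both cases, all these terms are $o(1/\lambda)$. So is the query's own term, because $|A_q(q)|\le|\lambda-\kappa|e^{-\lambda^2+\kappa\lambda}$.

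It remains to place the auxiliary tokens. Consider an inequality (9), and write its left side as $2L\mu$, where $\mu>0$. Prescribe $A_q(r_1)=0$ and
$$A_q(r_{i+1})=A_q(r_i)+A_q(\gamma_i)-A_q(\gamma_i')-2\mu,$$
$$A_q(r_i')=\mu-A_q(\gamma_i)-A_q(r_i)-A_q(q).$$
This is consistent with $r_{L+1}=r_1$. The four terms of each sequence then sum to $\mu$ on $P^+$ and to $-\mu$ on $P^-$.

The prescribed values are $o(1/\lambda)$. A token at $(\kappa+t)e_1$ contributes $te^{-t\lambda}$, which takes every value in $[-1/(e\lambda),1/(e\lambda)]$ as $t$ ranges over $[-1/\lambda,1/\lambda]$. So the values can be attained by tokens of weight at least $1/e$. Hence $v^*(\bar x(\alpha))-\kappa$ has the required sign, and its size is at most $e\mu<1$ for small $\eta$. ∎

### 5.2 Thresholds from the FNN

A wide FNN might distinguish $P^+$ from $P^-$ without separating them by a hyperplane. We prevent this by giving it $m$ copies of the task, with targets that use the full rank of the output layer.

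Let $\psi$ be a sigmoid and $\zeta\ge m|\Omega|$. Place $m$ disjoint copies of $\Omega$ in $[\zeta]$, and denote their sets of sequences by $P_i^\pm$. Define distributions $\pi_0,\dots,\pi_m$ on $[\zeta]$ by normalizing the following weights. Tokens above $2m$ have weight $1$. For $j\in[m]$, the pair of tokens $(j,m+j)$ has these weights in $\pi_i$:

| | $j\le i$ | $j>i$ |
|---|---|---|
| $\psi(-\infty)=-\psi_+$ | $(2,\frac12)$ | $(\frac12,2)$ |
| $\psi(-\infty)=0$ | $(\frac32,\frac12)$ | $(1,1)$ |

The total weight does not depend on $i$. So there is an integer $G\le3\zeta$ such that all these probabilities are positive integer multiples of $1/G$.

Call a corpus *adapted to $S$* if it has $N=256m^2G^7$ documents of length five and, for every $i\in[m]$:

- each $\alpha\in P_i^+\cup P_i^-$ has $c(\alpha)\ge256m^2G^2$;
- $\hat p(\cdot\mid\alpha)$ equals $\pi_i$ on $P_i^+$ and $\pi_{i-1}$ on $P_i^-$.

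**Lemma 8.**

1. *If $S$ is realizable, then the model fits some corpus adapted to $S$.*
2. *If $\mathcal E(\theta)\le2$ on a corpus adapted to $S$, then the conclusion of Lemma 6 holds.*

*Proof.* For the first part, embed copy $i$ by Lemma 7 with $\kappa=i$, and embed any remaining tokens at zero. For $1\le|\alpha|\le4$, let $i(\alpha)$ be the number of $j\in[m]$ with $v^*(\bar x(\alpha))>j+\delta$. For sufficiently small $\delta>0$, none of these comparisons is a tie. Also, $i(\alpha)$ equals $i$ on $P_i^+$ and $i-1$ on $P_i^-$.

Choose $W_3,W_0,W,b$ so that neuron $j$ has input $R\,(v^*(\bar x(\alpha))-j-\delta)$. Let $V_{j,j}$ and $V_{j,m+j}$ be the logarithms of the two weights in the column $j\le i$ of the table, divided by $\psi_+$. Set the other entries of $V$ to zero. Then $h_\theta(\alpha)\to\pi_{i(\alpha)}$ as $R\to\infty$. For the empty context, set $i(\alpha)=0$ and $h_\theta(\alpha)=\pi_0$.

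Include each $\beta\in[\zeta]^5$ in the corpus exactly
$$N\prod_{t=1}^5\pi_{i(\beta_1,\dots,\beta_{t-1})}(\beta_t)$$
times. These multiplicities are integers and sum to $N$. Every $\alpha$ of length at most four has $c(\alpha)\ge N/G^4$ and $\hat p(\cdot\mid\alpha)=\pi_{i(\alpha)}$. So the corpus is adapted, and $\mathcal E(\theta)\to0$.

For the second part, let $\alpha$ lie in some $P_i^\pm$. Pinsker's inequality gives $\|h_\theta(\alpha)-\hat p(\cdot\mid\alpha)\|\le1/(16mG)$. Hence every log-probability is within $1/(8m)$ of its target. Let $g(\alpha)\in\mathbb R^m$ be the vector of neuron outputs, and put
$$\chi(\alpha)=\Big[\log\frac{h_\theta(\alpha)_j}{h_\theta(\alpha)_{m+j}}\Big]_{j\in[m]} .$$
Then $\chi(\alpha)=Mg(\alpha)$ for an $m\times m$ matrix $M$ that depends only on $V$. For all $\alpha\in P_i^+$ and $\alpha'\in P_i^-$,
$$\|\chi(\alpha)-\chi(\alpha')-\sigma e_i\|\le\frac1{2m},\tag{10}$$
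where $\sigma$ is $\log16$ or $\log3$ according to the row of the table. Since $\sigma>1$, taking one such difference for each $i$ gives a diagonally dominant matrix whose columns lie in the range of $M$. So $M$ is invertible.

Let $w$ be the first row of $M^{-1}$, so that $g_1=\langle w,\chi\rangle$. Choose $i$ with $|w_i|$ maximal. By (10),
$$\frac{g_1(\alpha)-g_1(\alpha')}{w_i}\ge\sigma-\frac12>0\qquad\text{for all }\alpha\in P_i^+,\ \alpha'\in P_i^- .$$
As $\psi$ is nondecreasing, the input of the first neuron strictly separates $P_i^+$ from $P_i^-$. This input is an affine function of $\bar x$. After a shift and possibly a change of sign, Lemma 6 applies to copy $i$. ∎

### 5.3 The Tower

**Theorem 9.** *There is an absolute constant $C$ such that the following holds. Let $\psi$ be a sigmoid, let $d,d_0,m,H\ge1$ and $1\le D\le d$, and let $\zeta\ge Cmd^3H$. Then there is a corpus of at most $C\zeta^9$ documents in $[\zeta]^5$ that the transformer fits, and on which*
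$$\mathcal E(\theta)\le1\quad\Longrightarrow\quad\|\theta\|\ge\mathrm{tow}(H).$$
*In particular, $B(s)\ge\mathrm{tow}(\Omega(s^{1/9}))$.*

*Proof.* Let $S$ be the system of Proposition 5. It is realizable, and $|\Omega|=O(d^3H)$. So $\zeta\ge m|\Omega|$ if $C$ is large. Lemma 8 gives a fitted adapted corpus with $256m^2G^7=O(\zeta^9)$ documents. If $\mathcal E(\theta)\le1$, then Lemma 8 and Proposition 5 give $4d^3\|\theta\|^4\ge4d^3\,\mathrm{tow}(H)^4$. For the last statement, take all model dimensions equal to one. ∎

The proof shows that some attention score is itself of tower size, so rescaling the parameters cannot help. Any training method that starts with $\|\theta\|\le1$ and moves each weight by at most one per step needs at least $\mathrm{tow}(H)-1$ steps to reach $\mathcal E\le1$. The corpus has order $\zeta^4$ contexts, far more than the capacity $m$ guaranteed in [1]. There is therefore no conflict with the remark on finite precision made there.

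## 6 Computable Upper Bounds

It is natural to look for an upper bound to accompany Theorem 9. We show that finding any computable one would settle Tarski's problem. The reason is that exponential systems can express all strict inequalities between exponential polynomials.

**Lemma 10.** *Given exponential polynomials $F_1,\dots,F_k$, one can compute an exponential system that has a solution in dimension one if and only if $F_1>0,\dots,F_k>0$ have a common real solution.*

*Proof.* Call a finite conjunction *simple* if each of its conditions is either a strict linear inequality with integer coefficients or has the form
$$b_1,b_2,b_3,b_4>1\quad\text{and}\quad\log b_1\log b_4<\log b_2\log b_3.\tag{11}$$
Here the $b_i$ are integer affine expressions in real unknowns.

*From simple conjunctions to systems.* Take a query $q_0$, and represent each unknown as the difference of the values of two letters at $q_0$. Linear inequalities, including $b_i>1$, can then be imposed directly.

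For each condition (11), add queries $q_1,q_2,q_3$. For $j=2,3$, add a letter whose value must be above $3$ at $q_0$, in $(2,3)$ at $q_1$, and below $2$ at $q_j$. Such a letter exists exactly when
$$y_{q_1}=\mu_jy_{q_0}+(1-\mu_j)y_{q_j}\quad\text{with }0<\mu_j<1\text{ and }y_{q_j}\ne y_{q_0}.$$

A new letter constrained to be above $b$ at $q_0$ and above $1$ at $q_j$ has value above $b^{\mu_j}$ at $q_1$, and this value can be arbitrarily close to $b^{\mu_j}$. The same holds with "below" throughout. Comparing such letters at $q_1$ therefore expresses exactly the conditions
$$b_1^{\mu_2}<b_3^{\mu_3},\qquad b_4^{\mu_3}<b_2^{\mu_2}.$$
These say that $\log b_1/\log b_3<\mu_3/\mu_2<\log b_2/\log b_4$. They can be met by some $\mu_2,\mu_3\in(0,1)$ if and only if (11) holds. Different conditions use different new queries and letters, so they do not interfere.

*From exponential polynomials to simple conjunctions.* Call a function $F$ *expressible* if each of $y>F(x)$ and $y<F(x)$ is equivalent to an existentially quantified simple conjunction. Integer affine functions are expressible. So are sums and differences of expressible functions, by introducing strict bounds for the summands.

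For $x,y>1$, comparing $\log y\log2$ with $\log x\log4$ compares $y$ with $x^2$. Also, $y<x^2$ holds exactly when some $y'>\max(y,1)$ has $y'<x^2$. So squaring is expressible on $(1,\infty)$.

For a product of expressible functions $F$ and $F'$, use
$$2FF'=(F+F'+t)^2-(F+t)^2-(F'+t)^2+t^2,$$
with a new unknown $t$ for which all four bases are required to exceed $1$. Squaring is continuous and increasing there. A strict bound on each square is thus expressed by first introducing a strict bound, greater than $1$, on its base. Hence $FF'$ is expressible, and so is every polynomial.

For $x>0$ and $y>1$, we have
$$y<e^x\iff\exists\,a,b>1:\ \log y\log a<(\log b)^2,\quad a(b-1)^2<x(a-1),$$
$$y>e^x\iff\exists\,a,b>1:\ \log y\log a>(\log b)^2,\quad (b-1)^2>x(a-1)b^2 .$$
The implications from right to left follow from $(t-1)/t<\log t<t-1$ for $t>1$. For the converses, choose $x'$ strictly between $x$ and $\log y$, and take $b=1+\varepsilon$ and $a=1+\varepsilon^2/x'$ with $\varepsilon$ small. The case $y\le1$ is handled as it was for squares.

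Finally, for arbitrary $x$, write $e^x=e^{x+t}/e^t$ with $t>\max(0,-x)$. Introduce positive strict bounds on the numerator and denominator, and clear the denominator. This shows that $\exp$ is expressible on $\mathbb R$, and hence so is every exponential polynomial. All steps are effective. ∎

**Lemma 11.** *If the solvability of finite systems of strict inequalities between exponential polynomials is decidable, then the theory of $\mathbb R_{\exp}$ is decidable.*

*Proof.* By Lemma 1, it suffices to give a procedure that halts exactly when a given exponential polynomial $g$ in $n$ variables has a zero.

A *certificate* consists of an $n$-tuple $f$ of exponential polynomials, an invertible rational matrix $M$, an integer $\Lambda$, and a closed cube $X$ with rational center $x_0$ and rational radius $\varrho$. We require $\|Mf(x_0)\|<\varrho/2$ and, on $X$,
$$\|I-Mf'(x)\|<\tfrac12,\qquad\|\nabla g(x)\|_1<\Lambda .$$
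Certificates can be enumerated by interval arithmetic, and every nonsingular zero of $f$ lies in the cube of one.

Given a certificate, the map $x\mapsto x-Mf(x)$ contracts $X$ into its interior. So $f$ has a unique zero $a$ in $X$, this zero is interior, and $\|x-a\|\le2\|Mf(x)\|$ on $X$. It follows that $g(a)\ne0$ if and only if some $x$ in the interior of $X$ satisfies
$$g(x)^2>4\Lambda^2\|Mf(x)\|_2^2 .$$
By hypothesis, we can decide this. Run through the certificates, and halt on finding one with $g(a)=0$. By the second part of Lemma 1, this happens exactly when $g$ has a zero. ∎

**Theorem 12.** *Let $\psi$ be the logistic function, tanh, or $x/\sqrt{1+x^2}$. Then $B$ is bounded by a computable function if and only if the theory of $\mathbb R_{\exp}$ is decidable. In particular, such a bound exists if Schanuel's conjecture holds.*

*Proof.* Suppose the theory is decidable. For each instance, we can write down a formula defining $\mathcal E$ in $\mathbb R_{\exp}$. So we can decide whether the model fits the corpus. If it does, we can search for the least integer $R$ such that some $\theta$ has $\|\theta\|\le R$ and $\mathcal E(\theta)\le1$. Thus $B$ is computable.

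Conversely, let $\bar B\ge B$ be computable, and let $S$ be an exponential system. Take $d=2$, $D=d_0=m=1$ and $\zeta=|\Omega|$. List the finitely many corpora adapted to $S$, and compute a bound $s$ on the size of these instances.

If $S$ has a solution in dimension one, then it is realizable. By Lemma 8, the minimum of $\mathcal E$ over $\|\theta\|\le\bar B(s)$ is then at most $1$ for one of the listed corpora. If $S$ has no such solution, then Lemma 8 shows that this minimum exceeds $2$ for all of them. The minimum of a computable function on a cube can be computed to within $1/4$, so we can tell which case holds. Lemmas 10 and 11 finish the proof. ∎

## 7 Token-averaging

The token-averaged FNN of [1] has scalar position weights $u_t$ and is given by
$$h_\theta(\alpha)=\phi\Big(V^\top\psi\Big(W^\top\sum_tu_tz_{\alpha_t}+b\Big)\Big),$$
again with free logits for the empty context. It satisfies the same capacity lower bound as the transformer, but its weight bound is much smaller.

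**Theorem 13.** *For the token-averaged FNN with $\psi(x)=x/\sqrt{1+x^2}$, we have $B(s)\le2^{2^{O(s^3)}}$.*

*Proof.* Suppose the model fits the corpus, and put $\varepsilon=1/(5NT)$. For each context $\alpha$, choose a token $\gamma_\alpha$ with $p_\alpha=\hat p(\gamma_\alpha\mid\alpha)>0$. Let $L_{\alpha\gamma}(\theta)$ be the logit of $\gamma$ minus the logit of $\gamma_\alpha$.

If $\hat p(\gamma\mid\alpha)>0$, let $r_{\alpha\gamma}$ be an integer multiple of $\varepsilon$ nearest to $\log(\hat p(\gamma\mid\alpha)/p_\alpha)$, and require $|L_{\alpha\gamma}-r_{\alpha\gamma}|<\varepsilon$. Otherwise require $L_{\alpha\gamma}<-\zeta/\varepsilon$. These conditions hold whenever $\mathcal E(\theta)$ is small enough, so they are satisfiable.

Conversely, they imply
$$\sum_\gamma e^{L_{\alpha\gamma}}\le e^{2\varepsilon}/p_\alpha+\varepsilon\le e^{3\varepsilon}/p_\alpha .$$
Hence $h_\theta(\alpha)_\gamma\ge e^{-5\varepsilon}\hat p(\gamma\mid\alpha)$, and so $\mathcal E(\theta)\le5\varepsilon NT=1$.

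For each context and each neuron, with input $x$, introduce an unknown $\sigma>0$ satisfying $\sigma^2(1+x^2)=1$. The output of the neuron is then $x\sigma$, and all conditions become polynomial. Replace each strict inequality $F>0$ by $Fw^2=1$ with a new unknown $w$. Then clear denominators and sum the squares of the equations. The result is one polynomial of bounded degree in $O(s^3)$ variables, with $O(\log s)$-bit integer coefficients, that has a real zero. Apply Lemma 2. ∎

## 8 Conclusion

A one-layer transformer can fit a corpus while needing weights of tower size to come within one nat of its entropy. This holds for every embedding dimension and every width, and any computable upper bound would resolve Tarski's problem. Thus self-attention and token-averaging, which the capacity bounds of [1] do not distinguish, are separated by the size of their weights.

Our lower bound assumes one head, a sigmoid activation and, as in [1], no skip-connection. Extending it to several heads or to GELU remains open. The construction also uses a growing vocabulary, and we do not know whether position embeddings can force a tower over a fixed one.
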